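# A sharp converse to the Baillon–Haddad theorem on open sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an open convex subset of a Hilbert space, a $\beta$-Lipschitz gradient of a convex function is $1/\beta$-cocoercive. We prove that, in dimension at least two, this implication holds on an open set if and only if the closure of the set is convex. On every other open set the worst-case cocoercivity constant deteriorates by a factor of at least $2$, even for functions that are convex and differentiable on the whole space. The factor $2$ is attained, for instance on the exterior of a ball, and the set of possible factors is exactly $\{1\}\cup[2,+\infty]$. For nonconvex open subsets of $\mathbb R^n$ with compact $C^2$ boundary, we estimate the factor from both sides in terms of the boundary geometry and characterize when it is finite.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space of dimension at least two, and $\mathbb B$ is its closed unit ball. For a Fréchet differentiable function $f$ on a nonempty open set $\Omega\subset\mathcal H$, we write
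$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
Given $\beta>0$, consider the following properties, each required for all $x,y\in\Omega$:
$$\|\nabla f(y)-\nabla f(x)\|\le\beta\|y-x\|,\tag{1}$$
$$D_f(x,y)\le\tfrac\beta2\|y-x\|^2,\tag{2}$$
$$\|\nabla f(y)-\nabla f(x)\|^2\le\beta\langle\nabla f(y)-\nabla f(x),y-x\rangle.\tag{3}$$
Property (3) is called $1/\beta$-cocoercivity, and it always implies (1). Baillon and Haddad [3] proved the reverse implication for convex functions on $\mathcal H$. Bauschke and Combettes [4] obtained it for $C^2$ convex functions on open convex sets, and Pérez-Aros and Vilches removed the second-order assumption. We use their result in the following form (see [12] for a short proof).

**Theorem 1.1** ([9, Theorem 3.1]). *If $\Omega$ is open and convex and $f\colon\Omega\to\mathbb R$ is convex and Fréchet differentiable, then (1), (2) and (3) are equivalent.*

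This paper asks how far the convexity of $\Omega$ can be relaxed. For an arbitrary nonempty open set $\Omega$, let $\mathcal F_\beta(\Omega)$ be the class of Fréchet differentiable functions on $\Omega$ that satisfy (1) and
$$D_f(x,y)\ge0\quad\text{for all }x,y\in\Omega.\tag{4}$$
Condition (4) is global convexity: $f$ is the restriction to $\Omega$ of the supremum of its tangent planes. We define the *Baillon–Haddad constant* $K(\Omega)$ as the least $K$ such that
$$\|\nabla f(y)-\nabla f(x)\|^2\le K\beta\,\langle\nabla f(y)-\nabla f(x),y-x\rangle\tag{5}$$
for all $f\in\mathcal F_\beta(\Omega)$ and $x,y\in\Omega$. If there is no such $K$, we put $K(\Omega)=+\infty$. The constant does not depend on $\beta$, and $f=\frac\beta2\|\cdot\|^2$ shows that $K(\Omega)\ge1$.

Theorem 1.1 says that $K(\Omega)=1$ for convex $\Omega$. One might expect $K(\Omega)$ to be close to $1$ when $\Omega$ is nearly convex. We show instead that it jumps:
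$$K(\Omega)=1\ \text{ if }\overline\Omega\text{ is convex},\qquad K(\Omega)\ge2\ \text{ otherwise}.$$
The bound $2$ is optimal. For example, the planar set $\{(s,t):t>\varepsilon\sin s\}$ has constant exactly $2$ for every $\varepsilon\in\,]0,1]$.

The constant has a direct meaning for gradient methods. Expanding a square shows that (5) is equivalent to
$$\Big\|(y-x)-\tfrac{2}{K\beta}\big(\nabla f(y)-\nabla f(x)\big)\Big\|\le\|y-x\|.\tag{6}$$
Hence, for $\gamma>0$, the map $\operatorname{Id}-\gamma\nabla f$ is nonexpansive on $\Omega$ for all $f\in\mathcal F_\beta(\Omega)$ exactly when $\gamma\le2/(\beta K(\Omega))$. If the Lipschitz bound is known only on an open set with nonconvex closure, at least half of the usual range $]0,2/\beta]$ is therefore lost.

The closest earlier results concern the stronger inequality
$$D_f(x,y)\ge\tfrac1{2\beta}\|\nabla f(x)-\nabla f(y)\|^2 .$$
On an arbitrary set, it characterizes the data that extend to a convex function with $\beta$-Lipschitz gradient on the whole space [2, 11]. It does not follow from (1) and (4) on finite sets [11], and Drori [7] showed that it can fail even on a half-plane, where (3) holds. Wachsmuth and Wachsmuth [12] compare these inequalities on open convex subsets of Banach spaces. In a different setting, Ashlagi, Braverman, Hassidim and Monderer [1] found that convexity of the closure of a domain governs whether finite-valued monotone maps on it are cyclically monotone. To our knowledge, neither the open sets on which (1) and (4) imply (3) nor the size of the loss on other open sets had been determined.

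Section 2 collects the tools. In Section 3 we state and prove the converse theorem, find all possible values of $K(\Omega)$, and treat smooth sets. Section 4 contains final remarks.

## 2 Notation and Preliminaries

We write $t_+=\max\{t,0\}$. For a map $G$ we set
$$\operatorname{lip}G(p):=\limsup_{q\to p}\frac{\|G(q)-G(p)\|}{\|q-p\|}.$$
If $\operatorname{lip}G\le\beta$ at every point of a segment, then $G$ is $\beta$-Lipschitz on that segment. Standard facts on projections and Moreau envelopes can be found in [5].

Let $A\subset\mathcal H$ be closed and $x\in A$. A vector $u$ is a *proximal normal* to $A$ at $x$, written $u\in N_A(x)$, if there is $\sigma>0$ such that
$$\langle u,p-x\rangle\le\sigma\|p-x\|^2\quad\text{for all }p\in A.\tag{7}$$
The set $N_A(x)$ is a cone, and it suffices to check (7) for $p$ near $x$. We produce proximal normals with Stegall's variational principle.

**Proposition 2.1** ([10]; see also [6, Chapter 1, Section 4]). *Let $B\subset\mathcal H$ be nonempty, closed and bounded, and let $\varphi\colon B\to\mathbb R$ be continuous and bounded below. Then $\varphi+\langle\xi,\cdot\rangle$ attains its minimum on $B$ for a dense set of $\xi\in\mathcal H$.*

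**Lemma 2.2.** *Let $A$ be closed, $U$ open, $\varphi\in C^2(U)$ and $p_0\in A\cap U$. Assume that*
$$B:=\{p\in A\cap U:\varphi(p)\le\varphi(p_0)+1\}$$
*is closed and bounded, and that $\varphi$ is bounded below on $B$. Then there are arbitrarily small $\xi$ such that $\varphi+\langle\xi,\cdot\rangle$ has a minimizer $x$ on $B$ and $-\nabla\varphi(x)-\xi\in N_A(x)$.*

*Proof.* Apply Proposition 2.1 with $\|\xi\|\operatorname{diam}B<1$. Then $\varphi(x)<\varphi(p_0)+1$, so $x$ is a local minimizer of $\varphi+\langle\xi,\cdot\rangle$ on $A$. Taylor's formula gives (7). ∎

From now on we normalize $\beta=1$. Let $f\in\mathcal F_1(\Omega)$. By (1) and (4), both $\nabla f$ and $f$ are Lipschitz on bounded subsets of $\Omega$. They extend continuously to $\overline\Omega$, and we use the same symbols for the extensions. For all $x,y\in\overline\Omega$,
$$0\le D_f(x,y)\le D_f(x,y)+D_f(y,x)=\langle\nabla f(y)-\nabla f(x),y-x\rangle\le\|y-x\|^2.\tag{8}$$

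The next lemma adapts two familiar arguments: subdivision of a segment, as in [7, 12], and the descent argument of [8, Theorem 2.1.5], which was localized in [7].

**Lemma 2.3.** *Let $f\in\mathcal F_1(\Omega)$, $x,y\in\overline\Omega$ and $w:=\nabla f(y)-\nabla f(x)$.*

*(i) If $]x,y[\,\subset\Omega$, then (5) holds for the pair $(x,y)$ with $K=1$.*

*(ii) Suppose that finitely many points of $\overline\Omega$ divide $[x,y]$ into segments whose endpoints satisfy (5) with a common constant $K$. Then $(x,y)$ satisfies (5) with the same constant.*

*(iii) If $[x,x+h]$ and $[y,y+k]$ lie in $\overline\Omega$, then*
$$\langle w,y-x\rangle\ge\Big(\langle w,h\rangle-\tfrac12\|h\|^2\Big)+\Big(\langle-w,k\rangle-\tfrac12\|k\|^2\Big).$$

*Proof.* (i) Each compact subsegment of $]x,y[$ has an open convex neighborhood in $\Omega$. Apply Theorem 1.1 there and pass to the limit.

(ii) Use (6) and the triangle inequality.

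(iii) By (8), the function $t\mapsto f(x+th)$ has derivative $\langle\nabla f(x+th),h\rangle$ on $[0,1]$. Thus $D_f(x+h,x)\le\frac12\|h\|^2$, and
$$0\le D_f(x+h,y)=D_f(x,y)+D_f(x+h,x)-\langle w,h\rangle\le D_f(x,y)+\tfrac12\|h\|^2-\langle w,h\rangle .$$
Add the corresponding inequality for $D_f(y,x)$. ∎

Our examples use the standard regularized maximum of two functions, with a variable width.

**Lemma 2.4.** *Let $F_0,F_1,W\colon\mathcal H\to\mathbb R$ be convex with Lipschitz gradients, and let $W>0$. Then*
$$f:=\max_{0\le\lambda\le1}\big\{(1-\lambda)F_0+\lambda F_1+\lambda(1-\lambda)W\big\}\tag{9}$$
*is convex and Fréchet differentiable. It equals $F_0$ where $F_0-F_1\ge W$, and it equals $F_1$ where $F_1-F_0\ge W$. Moreover, $\|\nabla f\|\le\|\nabla F_0\|+\|\nabla F_1\|+\|\nabla W\|$ and*
$$\operatorname{lip}\nabla f\le\max_{i=0,1}\operatorname{lip}\nabla F_i+\tfrac14\operatorname{lip}\nabla W+\frac{(\|\nabla F_1-\nabla F_0\|+\|\nabla W\|)^2}{2W}.\tag{10}$$

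*Proof.* The function $f$ is a maximum of convex functions. The maximizing $\lambda$ is the projection of $\frac12+\frac{F_1-F_0}{2W}$ onto $[0,1]$. With this $\lambda$, the map
$$(1-\lambda)\nabla F_0+\lambda\nabla F_1+\lambda(1-\lambda)\nabla W$$
is a continuous selection of $\partial f$, so it is the Fréchet gradient of $f$.

Put $G=\|\nabla F_1-\nabla F_0\|+\|\nabla W\|$. The derivative of the last expression with respect to $\lambda$ has norm at most $G$. Also, $\operatorname{lip}\lambda\le G/(2W)$ where $|F_1-F_0|\le W$, and $\lambda$ is locally constant elsewhere. This gives (10). ∎

## 3 A converse to the Baillon–Haddad theorem

Our main result shows that the hypothesis on the domain in Theorem 1.1 can be weakened only to convexity of the closure. This remains true if any loss smaller than a factor $2$ is allowed.

**Theorem 3.1.** *Let $\Omega$ be a nonempty open subset of a Hilbert space $\mathcal H$ with $\dim\mathcal H\ge2$. The following conditions are equivalent:*

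*(a) $\overline\Omega$ is convex;*

*(b) $K(\Omega)=1$;*

*(c) $K(\Omega)<2$.*

*If $\overline\Omega$ is not convex and $K<2$, then (5) fails on $\Omega$ for some convex function $f\colon\mathcal H\to\mathbb R$ that has a globally Lipschitz gradient and satisfies both (1) and (2) on $\Omega$.*

The number $2$ cannot be increased, and there is no further gap.

**Theorem 3.2.** *Let $\dim\mathcal H\ge2$.*

*(i) Let $\Gamma$ be a closed convex cone containing its dual cone $\Gamma^*=\{z:\langle z,h\rangle\ge0\ \forall h\in\Gamma\}$. If $\Omega$ is open, $\Omega+\Gamma\subset\Omega$ and $\overline\Omega$ is not convex, then $K(\Omega)=2$.*

*(ii) $K(\mathcal H\setminus\mathbb B)=2$.*

*(iii) The values taken by $K$ on nonempty open subsets of $\mathcal H$ are exactly $\{1\}\cup[2,+\infty]$.*

Part (i) applies, for example, to the strict epigraph of any nonconvex $1$-Lipschitz function.

The lower bounds come from the following geometric quantity. Put $A=\overline\Omega$. A *bridge* is a pair of distinct points $x,y\in A$ with $]x,y[\,\cap A=\emptyset$. A *configuration* consists of a bridge $(x,y)$ and vectors $u,v,e$ such that
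$$u\in N_A(x),\quad v\in N_A(y),\quad\langle u,y-x\rangle>0,\quad\langle v,x-y\rangle>0,\quad\|e\|=1,\quad e\perp y-x .$$
Taking the infimum over all configurations, we define
$$\alpha(\Omega):=\inf\big(\|e-u\|^2+\|e+v\|^2\big).$$
Thus $\alpha(\Omega)$ is small when some bridge is almost tangent to $A$ at both ends, from opposite sides.

For $\delta>0$, let $K_\delta(\Omega)$ be defined like $K(\Omega)$, but using only those $f\in\mathcal F_1(\Omega)$ with $\|\nabla f\|\le\delta$. We read $2/0$ as $+\infty$.

We call an open set $\Omega\subset\mathbb R^n$ *regular* if $\partial\Omega$ is a compact $C^2$ hypersurface and $\Omega$ lies locally on one side of it. The outer unit normal $\nu$ is then Lipschitz, and $N_A(x)=\mathbb R_+\nu(x)$ on $\partial\Omega$. There is also $r>0$ such that
$$x-r\nu(x)+r\mathbb B\subset\overline\Omega\quad\text{for all }x\in\partial\Omega.\tag{11}$$

**Theorem 3.3.** *Let $\dim\mathcal H\ge2$, let $\Omega\subset\mathcal H$ be open with nonconvex closure, and put $\alpha=\alpha(\Omega)$.*

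*(i) One has $\alpha\le1$ and $K(\Omega)\ge K_\delta(\Omega)\ge2/\alpha$ for every $\delta>0$.*

*(ii) If moreover $\Omega\subset\mathbb R^n$ is regular, $r$ satisfies (11) and $L=\operatorname{diam}\partial\Omega$, then*
$$\lim_{\delta\downarrow0}K_\delta(\Omega)=\frac2\alpha\le K(\Omega)\le\frac2\alpha\Big(\sqrt{1+L/r}+\sqrt\alpha\Big)^2 .$$
*In particular, $K(\Omega)$ is then finite if and only if $\alpha>0$.*

For regular $\Omega$, call a segment $[x,y]$ an *inner bitangent* if $x,y\in\partial\Omega$ and $\nu(x)=-\nu(y)\perp y-x$.

**Corollary 3.4.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be regular.*

*(i) If some inner bitangent meets $\overline\Omega$ only at its endpoints, then $K(\Omega)=+\infty$.*

*(ii) If $K(\Omega)=+\infty$, then some inner bitangent is disjoint from $\Omega$. For $n=2$ the converse also holds.*

So the constant is infinite for a round solid torus and for the union of two balls with disjoint closures, while it is finite for an annulus. Before the proofs, we show that compactness of the boundary is needed in Theorem 3.3(ii).

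**Example 3.5.** Let $\varphi\colon\mathbb R\to[1,+\infty[$ be smooth and $1$-Lipschitz, with $\varphi=1$ on $[0,+\infty[$ and $\varphi(s)\to+\infty$ as $s\to-\infty$. We claim that the funnel
$$\Omega=\{(s,t):0<t<\varphi(s)\}$$
has $\alpha(\Omega)=1$ and $K(\Omega)=+\infty$.

Both ends of any bridge lie on the graph of $\varphi$, so $\langle u,v\rangle\ge0$ in every configuration. Hence
$$\|e-u\|^2+\|e+v\|^2=1+\|e-u+v\|^2+2\langle u,v\rangle\ge1,$$
and Theorem 3.3(i) gives $\alpha(\Omega)=1$.

For the second claim we add ridge functions whose curved zones overlap only outside the domain, in the spirit of Drori's example [7]. Fix an integer $k\ge1$, put $m=k^2$, and choose $\ell\ge1$ with $x:=(-\ell,6k)\in\Omega$. Let $\psi$ be the $C^1$ function that equals $0$ for $\tau\le-2$, $\frac12(\tau+2)^2$ for $-2\le\tau\le-1$, and $\tau+\frac32$ for $\tau\ge-1$. Define $f$ by (9) with
$$F_0(s,t)=\sum_{j=1}^m\psi\big(t-4^{-j}s/\ell\big),\qquad F_1(s,t)=(m+k)t-3m,\qquad W=m .$$

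On the strip $0<t<1$ we have $F_1<-m$, so $f=F_0$. There the $j$th summand is locally affine unless $4^{-j}s/\ell\in[1,3]$. At most one $j$ satisfies this at any point, so $\operatorname{lip}\nabla f\le2$.

On the quadrant $s<0<t$, the function $F_0$ is affine and
$$F_1-F_0=kt-\tfrac92m+\gamma s,\qquad\text{where }0<\gamma\le\tfrac1{3\ell}.$$
There (10) gives $\operatorname{lip}\nabla f\le1$.

The union of the strip and the quadrant contains $\Omega$. Any two points of this union are joined within it by a vertical and a horizontal segment. Hence $f\in\mathcal F_3(\Omega)$.

Finally, $F_1-F_0>m$ at $x$, so $\nabla f(x)=(0,m+k)$. At $y=(4^{m+1}\ell,\frac12)$ we have $\nabla f(y)=0$. Thus $K(\Omega)\ge(m+k)/(18k)$, which is unbounded in $k$.

We now turn to the proofs. The first lemma finds, in any closed nonconvex set, a bridge that is almost tangent at one end. The second builds a convex function from an arbitrary configuration.

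**Lemma 3.6.** *If $A=\overline\Omega$ is not convex, then $\alpha(\Omega)\le1$.*

*Proof.* Fix $\varepsilon\in\,]0,1[$.

*Step 1: a proximal normal that does not support $A$.* Choose $p_1,p_2\in A$ and $z\in[p_1,p_2]\setminus A$. Apply Lemma 2.2 to $\frac12\|\cdot-z\|^2$, with $\|\xi\|<\operatorname{dist}(z,A)$. We obtain $x_0\in A$ and
$$u_0=z-x_0-\xi\in N_A(x_0),\qquad\langle u_0,z-x_0\rangle>0 .$$
Hence $\langle u_0,p_i-x_0\rangle>0$ for at least one $i$. We normalize $u_0$ to have length one.

*Step 2: a small positive angle.* We claim that there are $x,y_0\in A$ and a unit vector $u\in N_A(x)$ with
$$0<\langle u,y_0-x\rangle<\varepsilon\|y_0-x\|.\tag{12}$$
Translate so that $x_0=0$, and put $h=\langle u_0,\cdot\rangle$ and $U=\{h>0\}$. By Step 1, $A\cap U\neq\emptyset$. If some $y_0\in A$ satisfies (12) with $(x,u)=(0,u_0)$, the claim holds. Otherwise, (7) gives
$$\varepsilon\|p\|\le h(p)\le\sigma\|p\|^2\quad\text{for all }p\in A\cap U.$$
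In particular $h\ge\varepsilon^2/\sigma$ on $A\cap U$, and this set is closed.

Since $\dim\mathcal H\ge2$, there is a unit vector $w\perp u_0$. Define on $U$
$$\varphi(p)=\frac{\langle w,p\rangle}{h(p)}+\frac\varepsilon4\ln h(p).$$
On $A\cap U$ the first term is at least $-1/\varepsilon$, and $\|p\|\le h(p)/\varepsilon$. So $\varphi$ is bounded below there and has closed bounded sublevel sets. Lemma 2.2 yields $x\in A\cap U$ and $u=-\nabla\varphi(x)-\xi\in N_A(x)$ with $\|\xi\|\|x\|<\varepsilon/4$. Direct differentiation gives
$$\langle\nabla\varphi(x),x\rangle=\frac\varepsilon4,\qquad\langle\nabla\varphi(x),w\rangle=\frac1{h(x)}\ge\frac1{\|x\|}.$$
Therefore $0<\langle u,-x\rangle<\varepsilon/2$ and $\|u\|\|x\|>1/2$. After normalizing $u$, we get (12) with $y_0=0$.

*Step 3: a bridge with a normal at the other end.* Translate again so that $x=0$, and put $d_0=y_0/\|y_0\|$. By (12), there are $c\in\,]0,1[$ and $\varepsilon'>0$ such that
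$$\varepsilon'\|p\|<\langle u,p\rangle<\varepsilon\|p\|\quad\text{on the cone }V=\{p:\langle d_0,p\rangle>c\|p\|\}.$$
By (7), the set $A\cap V$, which contains $y_0$, is bounded away from $0$. On $V$ consider
$$\chi(p)=\frac{\|p\|^2}{\langle d_0,p\rangle-c\|p\|}\ge\|p\|.$$
Its sublevel sets in $A\cap V$ are bounded. They are closed because the denominator is bounded away from zero on each of them.

Apply Lemma 2.2 with $\|\xi\|<1$. Let $y$ be the minimizer and $v=-\nabla\chi(y)-\xi\in N_A(y)$. The function $\chi+\langle\xi,\cdot\rangle$ is positive on $V$ and homogeneous of degree one. Minimality therefore excludes any point $\tau y\in A$ with $0<\tau<1$, so $(0,y)$ is a bridge. Euler's identity gives
$$\langle v,-y\rangle=\chi(y)+\langle\xi,y\rangle>0 .$$

Let $d=y/\|y\|$ and $s=\langle u,d\rangle\in\,]0,\varepsilon[$, and let $e$ be the unit vector in the direction of $u-sd$. Then
$$\|e-u\|^2=2-2\sqrt{1-s^2}\le2\varepsilon^2 .$$
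For every $t>0$, the bridge $(0,y)$ and the vectors $u,tv,e$ form a configuration. Letting $t\downarrow0$ gives $\alpha(\Omega)\le1+2\varepsilon^2$, and $\varepsilon$ was arbitrary. ∎

**Lemma 3.7.** *Let $(x,y,u,v,e)$ be a configuration for $A=\overline\Omega$, let $\delta_0>0$, and let*
$$K<\frac{2}{\|e-u\|^2+\|e+v\|^2}.$$
*There is a convex function $f\colon\mathcal H\to\mathbb R$ with globally Lipschitz gradient and $\|\nabla f\|\le\delta_0$ which, with $\beta=1$, satisfies (1) and (2) on $A$ and violates (5) at $(x,y)$.*

*Proof.* By translation and scaling, assume that $x=0$ and $y=d$ with $\|d\|=1$. Put $S=[0,d]$. We will build a function with a sharp crease along $S$. The crease bends away from $A$ at both ends, and it is smoothed out before it reaches $A$ anywhere else.

*Step 1: the distance from the bridge to $A$.* There is $c>0$ such that
$$\operatorname{dist}(\tau d,A)\ge c\min\{\tau,1-\tau\}\quad\text{for }0\le\tau\le1.\tag{13}$$
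Indeed, if $q\in A$ and $\|q-\tau d\|\le\tau$, then (7) gives
$$\tau\langle u,d\rangle\le4\sigma\tau^2+\|u\|\|q-\tau d\| .$$
Since $\langle u,d\rangle>0$, this proves (13) for small $\tau$. The same argument with $v$ handles $\tau$ near $1$. The remaining part of $S$ is compact and disjoint from $A$.

*Step 2: the function.* Fix $0<\eta<\min\{1,\langle u,d\rangle,-\langle v,d\rangle\}$, and set
$$a=e-u,\qquad b=-e-v .$$
Let $\delta\in\,]0,1]$ be a small parameter. The constants below, including those in $O(\cdot)$, may depend on $A$, the configuration and $\eta$, but not on $\delta$.

For $z\in\{a,b\}$ let $Q_z=\operatorname{conv}(\{0\}\cup(z+\eta\mathbb B))$, and define
$$h_z(p)=\max_{q\in\delta Q_z}\big\{\langle q,p\rangle-\tfrac12\|q\|^2\big\},\qquad m_z=\tfrac12(\|z\|+\eta)^2+\eta .$$
The function $h_z$ is convex, and its gradient is the projection onto $\delta Q_z$. Thus $\nabla h_z$ is $1$-Lipschitz, is uniformly $O(\delta)$, and vanishes at $0$. Choosing $q$ to maximize $\langle q,p\rangle$ over $\delta(z+\eta\mathbb B)$ gives
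$$h_z(p)+\delta^2m_z\ge\delta\langle z,p\rangle+\eta\delta\|p\|+\eta\delta^2.\tag{14}$$
Also, $h_z(p)=0$ whenever $\langle z,p\rangle+\eta\|p\|\le0$. By the choice of $\eta$, the function $h_a$ vanishes near $d$ and $h_b$ vanishes near $-d$, on neighborhoods that do not depend on $\delta$.

Let $f$ be given by (9) with
$$\begin{aligned}
F_0(p)&=h_a(p)+\delta^2\big(m_a-(m_a+m_b)\langle d,p\rangle\big),\\
F_1(p)&=h_b(p-d)+\delta\langle e,p\rangle,\\
W(p)&=\delta^3+\eta\min_{q\in\mathcal H}\big\{\delta\operatorname{dist}(q,S)+\tfrac12\|p-q\|^2\big\}.
\end{aligned}$$
The minimum is the Moreau envelope of a nonnegative, convex, $\delta$-Lipschitz function. Hence $W$ is convex, $W\ge\delta^3$, and $\nabla W$ is $\eta$-Lipschitz and bounded by $\eta\delta$. Moreover,
$$\eta\delta\big(\operatorname{dist}(p,S)-\tfrac\delta2\big)\le W(p)\le\delta^3+\eta\delta\operatorname{dist}(p,S).\tag{15}$$

Choose a constant $M$ with $\|\nabla F_0\|+\|\nabla F_1\|+\|\nabla W\|\le M\delta$. By Lemma 2.4, $f$ is convex, $\|\nabla f\|\le M\delta$, and
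$$\operatorname{lip}\nabla f\le1+\frac\eta4+\frac{M^2\delta^2}{2W}.$$
In particular, $\nabla f$ is globally Lipschitz. With $R=1+M^2/\eta^2$, the lower bound in (15) gives
$$\operatorname{lip}\nabla f(p)\le1+\eta\quad\text{whenever }\operatorname{dist}(p,S)\ge R\delta.\tag{16}$$

*Step 3: the estimates on $A$.* We show that, for small $\delta$, properties (1) and (2) hold on $A$ with $\beta=1+\eta$. Let $p_0,p_1\in A$.

If $\|p_1-p_0\|\ge4M\delta$, then
$$\|\nabla f(p_1)-\nabla f(p_0)\|\le2M\delta\le\tfrac12\|p_1-p_0\| .$$
This gives (1). It also gives (2), since convexity implies $D_f(p_0,p_1)\le\langle\nabla f(p_1)-\nabla f(p_0),p_1-p_0\rangle$.

If $\|p_1-p_0\|<4M\delta$, it suffices to prove $\operatorname{lip}\nabla f(p)\le1+\eta$ for every $p\in[p_0,p_1]$. By (16), we may assume $\operatorname{dist}(p,S)<R\delta$. Then $p_0\in A$ lies within $(R+4M)\delta$ of $S$. By (13), the points $p_0,p_1,p$ all lie within $O(\delta)$ of the same endpoint of $S$.

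Suppose that this endpoint is $0$. By (7), $\langle u,p_i\rangle\le O(\delta^2)$ for $i=0,1$, and hence $\langle u,p\rangle\le O(\delta^2)$. For small $\delta$ we have $h_b(p-d)=0$. Using (14), (15), $a-e=-u$ and $\operatorname{dist}(p,S)\le\|p\|$, we obtain
$$F_0(p)-F_1(p)-W(p)\ge-\delta\langle u,p\rangle+\eta\delta^2-O(\delta^3)\ge\eta\delta^2-O(\delta^3)>0 .$$
So $f=F_0$ near $p$.

Suppose that the endpoint is $d$. Then $\langle v,p-d\rangle\le O(\delta^2)$ and $h_a(p)=0$. Using $e\perp d$ and $b+e=-v$, we obtain in the same way
$$F_1(p)-F_0(p)-W(p)\ge-\delta\langle v,p-d\rangle+\eta\delta^2-O(\delta^3)>0 .$$
So $f=F_1$ near $p$.

In both cases $\operatorname{lip}\nabla f(p)\le1$. All the estimates are uniform in $p_0,p_1,p$, so one choice of $\delta$ works for all pairs.

*Step 4: failure of cocoercivity.* Step 3 with $p_0=p_1$ shows that $f=F_0$ near $0$ and $f=F_1$ near $d$. Therefore
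$$w:=\nabla f(d)-\nabla f(0)=\delta e+\delta^2(m_a+m_b)d,\qquad\frac{\|w\|^2}{\langle w,d\rangle}\ge\frac1{m_a+m_b}.$$
The function $f/(1+\eta)$ satisfies (1) and (2) on $A$ with $\beta=1$. Its corresponding quotient is at least
$$\frac1{(1+\eta)(m_a+m_b)},$$
which tends to $2/(\|a\|^2+\|b\|^2)$ as $\eta\downarrow0$. It remains to choose first $\eta$ and then $\delta\le\delta_0/M$ small enough. ∎

We can now prove the theorems.

*Proof of Theorem 3.3(i).* Combine Lemmas 3.6 and 3.7. A strict violation of (5) at two points of $\overline\Omega$ persists at nearby points of $\Omega$, by continuity. ∎

*Proof of Theorem 3.1.* (a) ⇒ (b): Let $f\in\mathcal F_1(\Omega)$. The set $\operatorname{int}\overline\Omega$ is open and convex, and it contains $\Omega$. By (8), the continuous extension of $f$ is convex and Fréchet differentiable there, with $1$-Lipschitz gradient. Theorem 1.1 gives (3).

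(b) ⇒ (c) is immediate.

(c) ⇒ (a): If $\overline\Omega$ is not convex, Theorem 3.3(i) gives $K(\Omega)\ge2$. The functions of Lemma 3.7 have the additional properties stated in the theorem. ∎

*Proof of Theorem 3.2.* In (i) and (ii), Theorem 3.1 gives $K(\Omega)\ge2$, so only the upper bounds remain. Let $f\in\mathcal F_1(\Omega)$. For $x,y\in\overline\Omega$ write
$$w=\nabla f(y)-\nabla f(x),\qquad E=\langle w,y-x\rangle .$$

(i) Moreau's decomposition gives $w=h-k$ with $h\in\Gamma$, $k\in\Gamma^*\subset\Gamma$ and $h\perp k$. Since $\overline\Omega+\Gamma\subset\overline\Omega$, Lemma 2.3(iii) yields
$$E\ge\tfrac12\|h\|^2+\tfrac12\|k\|^2=\tfrac12\|w\|^2 .$$

(ii) By Lemma 2.3(i) and (ii), we may assume $\|x\|=\|y\|=1$. Put
$$s=\langle-w,x\rangle_+,\qquad t=\langle w,y\rangle_+,\qquad h=w+sx,\qquad k=-w+ty .$$
Then $\langle h,x\rangle\ge0$ and $\langle k,y\rangle\ge0$, so $[x,x+h]$ and $[y,y+k]$ lie in $\overline\Omega$. Lemma 2.3(iii) gives
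$$E\ge\|w\|^2-\tfrac12(s^2+t^2).$$
If $st=0$, then $E\ge\frac12\|w\|^2$. Otherwise $s+t=E$, so $\|w\|^2\le E+\frac12E^2$, which is at most $2E$ when $E\le2$. When $E>2$, we have $\|w\|^2\le\|y-x\|^2\le4<2E$.

(iii) By Theorem 3.1, the value $1$ occurs and no value in $]1,2[$ does.

We first record a special case of Theorem 3.3(i). Suppose that a bridge $(x,y)$ has opposite unit proximal normals, $\nu$ at $x$ and $-\nu$ at $y$, and that
$$c:=\frac{\langle\nu,y-x\rangle}{\|y-x\|}\in\,]0,1[ .$$
Let $e$ be the normalized projection of $\nu$ onto $(y-x)^\perp$, and take $u=-v=\sqrt{1-c^2}\,\nu$. This configuration shows that $\alpha(\Omega)\le2c^2$. Hence
$$K(\Omega)\ge c^{-2}.\tag{17}$$

Fix orthonormal vectors $e_1,e_2$. For $\Omega=\{p:|\langle p,e_2\rangle|>1\}$, apply (17) to $y=-x=te_1+e_2$. This gives $K(\Omega)\ge1+t^2$ for all $t>0$, so the value $+\infty$ occurs.

Next, let $T$ be a bounded invertible linear operator. If $f\in\mathcal F_1(T\Omega)$, then $f\circ T\in\mathcal F_{\|T\|^2}(\Omega)$. Applying (5) to $f\circ T$ gives
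$$K(T\Omega)\le\|T\|^2\|T^{-1}\|^2K(\Omega).\tag{18}$$
For $t\ge1$, let $\Omega_t$ be obtained by stretching $\mathcal H\setminus\mathbb B$ by the factor $t$ in the direction $e_1$. By (ii) and (18), the function $t\mapsto K(\Omega_t)$ is finite and continuous, and it equals $2$ at $t=1$.

For $t>1$, the points $y=-x=(te_1+e_2)/\sqrt2$ form a bridge whose normals are parallel to $t^{-1}e_1+e_2$. Here $c=2/(t+t^{-1})$, so (17) gives
$$K(\Omega_t)\ge\tfrac14(t+t^{-1})^2\to+\infty\quad\text{as }t\to+\infty .$$
By the intermediate value theorem, every value in $[2,+\infty[$ occurs. ∎

*Proof of Theorem 3.3(ii).* In view of part (i), we may assume $\alpha>0$, and only the upper estimates are needed.

Given two distinct points of $\Omega$, apply Sard's theorem to the projection of $\partial\Omega$ along the line through them. After an arbitrarily small translation, this line is transversal to $\partial\Omega$. The boundary then cuts the segment into finitely many pieces. Each piece either has its relative interior in $\Omega$ or is a bridge $(x,y)$ with
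$$\langle\nu(x),y-x\rangle>0,\qquad\langle\nu(y),x-y\rangle>0.\tag{19}$$
By Lemma 2.3(i), (ii) and continuity, it suffices to prove the estimates for such bridges.

Fix one, and let $f\in\mathcal F_1(\Omega)$ with $w=\nabla f(y)-\nabla f(x)\ne0$. Put
$$\ell=\|y-x\|,\qquad\hat w=\frac w{\|w\|},\qquad\kappa=\frac{\langle w,y-x\rangle}{\|w\|^2}\ge0 .$$
We need a lower bound for $\kappa$, and we may assume $\kappa<\alpha/2$. Consider the $\sqrt2$-Lipschitz function
$$\Delta(z)=\Big(\operatorname{dist}(z,\mathbb R_+\nu(x))^2+\operatorname{dist}(-z,\mathbb R_+\nu(y))^2\Big)^{1/2}.$$

We first bound $\Delta(\hat w)$ from above. Write $\nu=\nu(x)$ and set
$$\mu=(\|w+r\nu\|-r)_+\le\|w\|,\qquad h=\frac{w-\mu\nu}{1+\mu/r}.$$
Then $\|h+r\nu\|\le r$, with equality if $\mu>0$. Hence $[x,x+h]\subset\overline\Omega$ by (11), and $\mu(\|h\|^2+2r\langle\nu,h\rangle)=0$. The last identity gives
$$\langle w,h\rangle-\tfrac12\|h\|^2=\frac{\|w-\mu\nu\|^2}{2(1+\mu/r)}\ge\frac{\operatorname{dist}(w,\mathbb R_+\nu)^2}{2(1+\|w\|/r)}.$$
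Make the same choice at $y$ with $-w$ in place of $w$. Lemma 2.3(iii) then yields
$$\Delta(\hat w)\le\sqrt{2\kappa\,(1+\|w\|/r)}.\tag{20}$$

The component of $\hat w$ along $y-x$ is $c=\kappa\|w\|/\ell$. So there is a unit vector $e\perp y-x$ with $\|e-\hat w\|\le\sqrt2\,c$. By (19) and the definition of $\alpha$, we have $\Delta(e)\ge\sqrt\alpha$. Thus
$$\Delta(\hat w)\ge\sqrt\alpha-2\kappa\|w\|/\ell.\tag{21}$$
Since $\|w\|\le\ell\le L$ and $2\kappa\le\sqrt{2\kappa\alpha}$, inequalities (20) and (21) imply
$$\sqrt\alpha\le\sqrt{2\kappa}\,\big(\sqrt{1+L/r}+\sqrt\alpha\big).$$
This is the asserted upper bound for $K(\Omega)$.

Now assume $\|\nabla f\|\le\delta$, so that $\|w\|\le2\delta$. If $\ell\ge\sqrt\delta$, then (21) gives $\Delta(\hat w)\ge\sqrt\alpha-2\sqrt\delta$. If $\ell<\sqrt\delta$, let $\Lambda$ be a Lipschitz constant of the normal field. The numbers $\langle\hat w,\nu(x)\rangle$ and $\langle-\hat w,\nu(y)\rangle$ have sum at most $\Lambda\sqrt\delta$, so
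$$\Delta(\hat w)^2=2-\langle\hat w,\nu(x)\rangle_+^2-\langle-\hat w,\nu(y)\rangle_+^2\ge1-\Lambda^2\delta\ge\alpha-\Lambda^2\delta .$$
In both cases (20) gives $\kappa\ge\alpha/2-o(1)$ as $\delta\downarrow0$, uniformly in the bridge and in $f$. Hence $\limsup_{\delta\downarrow0}K_\delta(\Omega)\le2/\alpha$. ∎

*Proof of Corollary 3.4.* (i) Let $[x,y]$ be such a bitangent. In particular, $\overline\Omega$ is not convex. Choose points $x_j\to x$ and $y_j\to y$ in $\Omega$ so that the line through $x_j,y_j$ is transversal to $\partial\Omega$. Every compact part of $]x,y[$ has positive distance from $\overline\Omega$. So, for large $j$, the segment $[x_j,y_j]$ contains a bridge satisfying (19), and the endpoints of these bridges tend to $x$ and $y$. Take $u$ and $v$ to be the unit normals at these endpoints, and choose unit vectors $e$ orthogonal to the bridges and tending to $\nu(x)$. This gives $\alpha(\Omega)=0$.

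(ii) If $K(\Omega)=+\infty$, then Theorems 3.1 and 3.3 give $\alpha(\Omega)=0$. By compactness, a minimizing sequence of configurations has a subsequence along which $x$, $y$ and $e$ converge. In the limit $\nu(x)=e=-\nu(y)$, so $x\ne y$, and $e\perp y-x$. The limiting segment is disjoint from the open set $\Omega$.

Conversely, let $n=2$ and let $[x,y]$ be an inner bitangent disjoint from $\Omega$. It is tangent to $\partial\Omega$ at every contact point. The contact points therefore form two disjoint nonempty compact sets, on which $\nu=\nu(x)$ and $\nu=-\nu(x)$ respectively. A closest pair, with one point from each set, satisfies the hypothesis of (i). ∎

## 4 Conclusions and final remarks

In dimension at least two, the Baillon–Haddad theorem holds on an open set exactly when the closure of that set is convex. Any failure of this condition costs at least a factor $2$, and every factor from $2$ to $+\infty$ occurs. The restriction on the dimension is necessary, because a monotone $\beta$-Lipschitz function on any subset of the real line is $1/\beta$-cocoercive.

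For nonconvex sets in $\mathbb R^n$ with compact $C^2$ boundary, the quantity $\alpha(\Omega)$ decides whether the constant is finite and gives its exact value in the limit of small gradients. Example 3.5 exhibits a further obstruction, at large scales, that $\alpha(\Omega)$ does not detect. We leave open a geometric characterization of finiteness for arbitrary open sets, as well as the optimal dependence on $L/r$ in Theorem 3.3.
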